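# Sharp Consistency Guarantees for Agreement in Zero-shot Machine Translation

Claude

*Autonomous unpublished manuscript*

## Abstract

Agreement-based training is meant to turn low loss on supervised translation directions into low loss on directions without parallel data. The guarantee of Al-Shedivat and Parikh (2019) needs an assumption on the true distribution, and that assumption keeps the training loss away from zero. In this paper, we prove guarantees that hold for every distribution. We (i) show that at any stationary point of their objective, training losses of at most $\varepsilon$ imply zero-shot cross-entropy $O(\varepsilon d^2\log d)$ between languages at distance $d$ in a graph of bounded degree, and that this rate is optimal, (ii) determine the exact asymptotic guarantee when stationarity is dropped, and (iii) give a modified objective whose minimizers, on any tree of corpora, come arbitrarily close to the best worst-case zero-shot loss. Pivoting can miss that optimum by a factor of $d$, and never by more.

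## 1 Introduction

A multilingual translation system is usually trained on a few language pairs and then asked to translate between all of them (Johnson et al., 2017). Ordinary likelihood training does not constrain the unseen, or *zero-shot*, directions. Building on Liang et al. (2006), Al-Shedivat and Parikh (2019) added a loss that asks the two sides of a parallel pair to have the same translation into a third language.

Their main theorem concerns three languages. It asserts that a training loss of at most $\varepsilon$ gives a zero-shot cross-entropy of at most
$$\frac{\varepsilon}{\log(1/\xi)-\delta\varepsilon},\tag{1}$$
where $\delta$ and $\xi$ are constants from an assumption on the data. As we show in Section 4, the assumption forces $\varepsilon\ge\log(1/\xi)$. Hence (1) is at least 1 whenever its denominator is positive, and the consistency of agreement remains to be established.

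In this work, we establish it. Our main result (Theorem 2) applies to every distribution, every connected graph of corpora and every model. With agreement and supervised terms weighted equally, it bounds the zero-shot cross-entropy at distance $d$ by
$$3d^2\log(30\Delta d)\,\varepsilon+2d\,\sigma .$$
Here $\Delta$ is the maximum degree, and $\sigma$ is an optimization residual that vanishes at stationary points. The bound does not depend on vocabulary size or sentence length. We prove that the order $d^2\log d$ is attained and that the residual cannot be omitted.

We then ask how well any method can do on given corpora. On trees, agreement in Rényi divergence approaches the optimum (Theorem 4), whereas pivoting and distillation have approximation ratio exactly $d$ (Theorem 5).

## 2 Related work

Later analyses of prediction through a pivot rely on structure in the data. Zhao et al. (2020) bound translation error in terms of path length when sentences come from an encoder-decoder generative model. Yamane et al. (2021) and Che and Eysenbach (2025) use forms of conditional independence given the pivot. Mehta and Harchaoui (2025) bound the squared error of a two-stage predictor by the remaining conditional dependence. None of these results controls the cross-entropy of agreement training for arbitrary distributions.

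Another line of work takes the worst case over all distributions with prescribed marginals (Rüschendorf, 1991; Farnia and Tse, 2016; Fan et al., 2023). The closest to our Section 5.3 is Maia Polo et al. (2024). They give a dual formula for the worst-case loss with one intermediate variable, and smooth it with an additive error proportional to the logarithm of the number of labels. The case $d=2$, $\alpha=\infty$ of Theorem 4(b) is that duality in different coordinates. What we add is the extension to paths and a relative smoothing error that is independent of the number of sentences.

Pivoting (Utiyama and Isahara, 2007) and distillation (Chen et al., 2017) are the standard alternatives to agreement. Al-Shedivat and Parikh also analyze pivoting, under a further assumption on the source-pivot model.

## 3 Background

### 3.1 Notation

**Languages.** Each language $v$ has a finite set of sentences, for example all strings up to some length. Equivalent sentences $(X_v)_v$ follow an arbitrary joint distribution $P$. Logarithms are natural and $H$ denotes entropy.

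**Corpora.** The languages are the vertices of a connected graph of maximum degree $\Delta$. An edge $u\sim v$ means that parallel data from the law of $(X_u,X_v)$ is available. As in the original theorem, we work with expected losses.

**Translation.** A model gives a conditional distribution $q^t_v(z\mid x)$ for each source $v$ and target $t\ne v$. We put $q^t_t(z\mid x)=\mathbf 1\{z=x\}$ and omit the superscript when $t$ is fixed. The loss of a direction is
$$\ell_{v\to t}=\mathbb E\big[-\log q^t_v(X_t\mid X_v)\big].$$
When we follow one path, we number its languages $0,\dots,d$, from the target to the source.

### 3.2 Agreement-based objective

Let $C(r,q)=-\sum_z r(z)\log q(z)$, with $0\log 0=0$. For each ordered pair of neighbors $(u,v)$ and each target $t\neq v$, define the *loss term*
$$c^t_{uv}=\mathbb E\,C\big(q^t_u(\cdot\mid X_u),\,q^t_v(\cdot\mid X_v)\big).$$
If $u=t$, this is the supervised loss $\ell_{v\to t}$. Otherwise it is an agreement term. For a weight $\gamma\in(0,1]$, training minimizes
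$$\Lambda=\sum_t\Big(\sum_{v\sim t}c^t_{tv}+\gamma\sum_{(u,v):\,u\sim v,\ u,v\ne t}c^t_{uv}\Big).\tag{2}$$
This is the symmetrized cross-entropy objective of Al-Shedivat and Parikh. They derive it by Jensen's inequality from the smaller overlap loss $-\log\sum_z r(z)q(z)$. Their proof and their algorithm both use the cross-entropy form.

## 4 Zero-shot consistency & its limits

We use the original notion of consistency, with the dependence on the data made explicit.

**Definition (Zero-shot consistency).** A class of models on a given graph is *zero-shot consistent* if there is a function $\kappa$, independent of $P$, such that $\kappa(\varepsilon)\to0$ as $\varepsilon\to0$ and every model in the class whose loss terms are at most $\varepsilon$ has all zero-shot losses at most $\kappa(\varepsilon)$.

Independence of $P$ matters because a supervised loss is at least a conditional entropy. To see the effect on (1), take a source $s$, a pivot $u$ and a target $t$. The assumption behind (1) implies $\mathbb E\,P(X_t\mid X_u,X_s)\le\xi$. By Jensen's inequality,
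$$\varepsilon\ge\ell_{u\to t}\ge H(X_t\mid X_u,X_s)\ge\log(1/\xi).$$
So $\varepsilon$ cannot tend to zero when $\xi<1$.

The assumption cannot simply be deleted either. Write $\log^{(j)}$ for the $j$-fold iterated logarithm.

**Proposition 1 (What loss values alone guarantee).** *Fix $d\ge2$ and $\varepsilon>0$, and let the graph be the path $0,\dots,d$. Let $\kappa_B(\varepsilon)$ be the supremum of $\ell_{d\to0}$ over all distributions and all models whose loss terms are at most $\varepsilon$ and whose output probabilities are at least $e^{-B}$. As $B\to\infty$,*
$$\kappa_B(\varepsilon)=(1+o(1))\,\frac{\varepsilon B}{\log^{(d-1)}B}.$$

The proof is in Appendix A.1. In particular, arbitrarily small training loss is compatible with arbitrarily large zero-shot loss, for (2) and therefore also for the overlap loss. The example uses identical languages, which satisfy the original assumption with $\delta=\xi=1$. A consistency theorem must therefore use more than the value of the objective, or change the objective. We do each in turn.

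## 5 Approach

### 5.1 The optimization residual

Fix a target $t$, a language $v\ne t$ and a sentence $x$ of positive probability. Give each neighbor $u$ of $v$ weight 1 if $u=t$ and weight $\gamma$ otherwise. Let $w_{vu}$ be these weights normalized to sum to one, so that $w_{vu}\ge\gamma/\Delta$. Define
$$m_v(z\mid x)=\sum_{u\sim v}w_{vu}\,\mathbb E[q_u(z\mid X_u)\mid X_v=x],$$
$$b_v(z\mid x)=\sum_{u\sim v,\ u\ne t}w_{vu}\,\mathbb E[-\log q_u(z\mid X_u)\mid X_v=x].$$
Up to a positive factor, the part of $\Lambda$ that depends on $q=q_v(\cdot\mid x)$ is
$$F(q)=\sum_z\big[-m(z)\log q(z)+b(z)q(z)\big].\tag{3}$$

Suppose that $\Lambda$ is finite. Then $m$ is a distribution on the support of $q$, and $b$ is finite there. For $z$ in that support, moving $q$ toward the point mass at $z$ decreases $F$ at the rate
$$G(z)=\frac{m(z)}{q(z)}-b(z)-1+\sum_{z'}q(z')b(z').\tag{4}$$
Let $G_v^*(x)$ be the largest of these rates. This is the optimality gap of Frank and Wolfe (1956), and it is nonnegative because $\sum_zq(z)G(z)=0$. The *residual* of the model is
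$$\sigma=\max_{t}\max_{v\ne t}\ \mathbb E\log\big(1+G^*_v(X_v)\big).$$

We call a model *stationary* if $\Lambda<\infty$ and $\sigma=0$. Every local minimizer of $\Lambda$ over conditional distributions, with finite value, is stationary. A global minimizer exists by compactness and lower semicontinuity.

### 5.2 Consistency of agreement

The two terms of (3) act in opposite directions. The first makes a language keep every translation that a neighbor proposes. The second suppresses translations that a neighbor finds unlikely. Suppression can be triggered by languages farther from the target, so a direct induction along a path fails. At a stationary point, however, it raises the log-loss only by the logarithm of one plus the neighbors' average log-loss, and this is weak enough to control.

**Theorem 2 (Distribution-free agreement consistency).**

*(a) For every distribution $P$ and every model whose loss terms are at most $\varepsilon$, any two languages $s,t$ at distance $d\ge2$ satisfy*
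$$\ell_{s\to t}\le 3d^2\log\!\Big(\frac{30\Delta d}{\gamma}\Big)\,\varepsilon+2d\,\sigma .$$

*(b) There is an absolute constant $c>0$ with the following property. For every $d\ge2$ and $0<\varepsilon\le1/d$, there are a distribution on the path $0,\dots,d$ and a model, stationary for $\gamma=1$, whose loss terms are at most $\varepsilon$ and for which*
$$\ell_{d\to0}\ge c\,\varepsilon\,d^2\log d .$$

The two parts are proved in Appendices A.2 and A.3. Setting $\sigma=0$ gives the statement that the original theorem aimed for.

**Corollary 3.** *On every connected graph, the stationary models of the agreement objective are zero-shot consistent, with $\kappa$ linear in $\varepsilon$. For three languages and $\gamma=1$, one may take $\kappa(\varepsilon)=58\varepsilon$.*

### 5.3 An optimal agreement objective

We now change the objective so that its value alone is a guarantee. For $\alpha\in(1,\infty)$, the Rényi divergence is
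$$D_\alpha(r\|q)=\frac1{\alpha-1}\log\sum_z r(z)^\alpha q(z)^{1-\alpha},$$
and $D_\infty(r\|q)=\log\max_z r(z)/q(z)$. Put $\beta=\alpha/(\alpha-1)$, with $\beta=1$ for $\alpha=\infty$.

Along a path $0,\dots,d$, take strictly positive conditional distributions $r_1,\dots,r_d$ on target sentences. The last one, $r_d=q$, is the zero-shot translator, and the others are its *teachers*. Define
$$J_\alpha=\beta^{d-1}\,\mathbb E[-\log r_1(X_0\mid X_1)]+\sum_{i=2}^d\beta^{d-i}\,\mathbb E\,D_\alpha\big(r_{i-1}(\cdot\mid X_{i-1})\,\|\,r_i(\cdot\mid X_i)\big).$$
Each term uses a single corpus. The teachers may be auxiliary outputs of the system, separate from its supervised translators.

To measure optimality, let $\mathcal P$ be the set of joint distributions that agree with $P$ on every edge. No amount of training data distinguishes its members. Write $\ell_Q(q)=\mathbb E_Q[-\log q(X_0\mid X_d)]$ and set
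$$W(q)=\sup_{Q\in\mathcal P}\ell_Q(q),\qquad V=\inf_qW(q).$$
Thus $W(q)$ is the best bound on $q$ that the corpora can justify, and $V$ is the best such bound for any translator.

**Theorem 4 (Optimality for given corpora).**

*(a) On any graph, $W(q)\le J_\alpha$ for all teachers. In particular, $J_\alpha\le\varepsilon$ implies a zero-shot loss of at most $\varepsilon$.*

*(b) If the graph is a tree, then for every $P$ and every positive $q$,*
$$W(q)\le\inf_{r_1,\dots,r_{d-1}}J_\alpha\le W(q)+(\beta^{d-1}-1)V.$$
*If $q$ and its teachers minimize $J_\alpha$ to within $\zeta$, then $W(q)\le\beta^{d-1}V+\zeta$.*

The proof is in Appendix A.4. Part (a) is an instance of the weak triangle inequality for Rényi divergences (see Mironov, 2017). Part (b) requires no loss to be small, so it also covers highly ambiguous translation. The factor $\beta^{d-1}$ is below $e$ for $\alpha=d$ and tends to 1 as $\alpha\to\infty$.

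**Comparison with pivoting and distillation.** Pivoting through the true supervised conditionals gives the translator $\pi_d$, where
$$\pi_0(z\mid x)=\mathbf 1\{z=x\},\qquad \pi_i(z\mid x)=\mathbb E[\pi_{i-1}(z\mid X_{i-1})\mid X_i=x].$$
Exact distillation along the path gives the same translator, since $\pi_i$ minimizes the expected cross-entropy from $\pi_{i-1}$.

**Theorem 5 (The price of pivoting).** *On a tree, $W(\pi_d)\le dV$ for every $P$. For each $d\geq 2$, no smaller factor is valid.*

The proof is in Appendix A.5. In its example, pivoting has true loss $d\log K$, while minimizing $J_\infty$ to within $\zeta$ gives loss at most $\log(dK)+\zeta$.

## 6 Conclusion

We proved that stationary points of the agreement objective are zero-shot consistent for every distribution, and we found the optimal dependence on the distance between languages. We also determined what the loss value alone guarantees, and showed that Rényi agreement approaches the best worst-case loss on every tree of corpora.

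Several questions remain. Stationarity in the weights of a restricted network need not make $\sigma$ small. Our analysis does not cover the greedy decoding and stopped gradients of the original implementation. The models in Theorem 2(b) are not shown to be global minimizers. Finally, sampling estimates of $J_\alpha$ can have large variance, and we have not tested this objective experimentally.

## A Appendices

### A.1 Proof of the bound from loss values alone

**Upper bound.** Define the random variables
$$a_i=-\log q_i(X_0\mid X_i),\qquad c_i=C\big(q_{i-1}(\cdot\mid X_{i-1}),q_i(\cdot\mid X_i)\big).$$
Then $c_1=a_1$. Keeping only the summand $z=X_0$ gives $c_i\ge e^{-a_{i-1}}a_i$.

Fix $\lambda>0$ and let $S=c_1+\lambda\sum_{i\ge2}c_i$, so that $\mathbb ES\le(1+\lambda d)\varepsilon$. Define
$$f_1(y)=y,\qquad f_i(y)=(y/\lambda)\,e^{f_{i-1}(y)}.$$
By induction, $a_i\le f_i(S)$. Let $y_B$ solve $f_d(y_B)=B$. Since $f_d(y)/y$ is increasing,
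$$a_d\le\min\{B,f_d(S)\}\le BS/y_B .$$
As $y\to\infty$ we have $\log f_i(y)\sim f_{i-1}(y)$, and so $\log^{(d-1)}f_d(y)\sim y$. Hence $y_B\sim\log^{(d-1)}B$. Take expectations, let $B\to\infty$, and then let $\lambda\to0$.

**Lower bound.** Let all languages emit the same bit, equal to 1 with probability $p$. Every translator copies its input with probability $1-e^{-B}$, with one exception. For target 0 and input 1, set
$$q_i(1\mid1)=e^{-B_i},\qquad B_i=\log^{(d-i)}B\qquad(1\le i\le d).$$
Take $B$ large enough that $B_1\ge2$. On input 1, the agreement terms for target 0 satisfy
$$C(q_{i-1},q_i)\le e^{-B_{i-1}}B_i+\log2\le2,\qquad C(q_i,q_{i-1})\le e^{-B_i}B_{i-1}+\log2\le2 .$$
The supervised term on that input is $B_1$. Every loss term is therefore at most $pB_1+O(Be^{-B})$, and we may choose $p=(\varepsilon-o(1))/B_1$. Finally, $\ell_{d\to0}\ge pB$. ∎

### A.2 Proof of agreement consistency

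We prove Theorem 2(a). Fix the target $t$. To handle the influence of more distant languages, we bound the loss along all walks at once.

A *chain of length $n$* consists of a walk $t=v_0,v_1,\dots,v_n$ that never returns to $t$, together with random sentences $Y_0,\dots,Y_n$ such that each $(Y_{i-1},Y_i)$ has the law of $(X_{v_{i-1}},X_{v_i})$. The walk may repeat other vertices, and the joint law is otherwise arbitrary. Put
$$p_i=q_{v_i}(Y_0\mid Y_i),$$
so that $p_0=1$. Let $A_n$ be the supremum of $\mathbb E[-\log p_k]$ over all chains of length $k\le n$. The true sentences along a shortest path form a chain, so $\ell_{s\to t}\le A_d$.

**Lemma 6.** *The sequence $(A_n)$ is bounded, and every chain satisfies $\mathbb E[1-p_i]\le i\varepsilon$.*

*Proof.* Let $C_i=C\big(q_{v_{i-1}}(\cdot\mid Y_{i-1}),q_{v_i}(\cdot\mid Y_i)\big)$. Its expectation is a loss term, so $\mathbb EC_i\le\varepsilon$. Keeping the summand $z=Y_0$ gives
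$$C_i\ge-p_{i-1}\log p_i\ge p_{i-1}(1-p_i)\ge p_{i-1}-p_i .$$
Summing proves the second claim.

The first inequality also shows, by induction, that $p_i>0$ almost surely. The model has only finitely many positive probabilities, so $-\log p_i$ is bounded uniformly over all chains. ∎

We will use only the finiteness of this uniform bound, and not its size.

**One step.** Fix $n\ge1$, a chain of length at most $n$, and a step $i\ge1$ of that chain. Write $v=v_i$ and
$$b=b_v(Y_0\mid Y_i),\qquad \rho=\log(1+G_v^*(Y_i)),\qquad h=-\log P(Y_{i-1}\mid Y_i),$$
where the last probability is the true conditional on the edge. By (4) and the nonnegativity of $b_v$,
$$\frac{m_v(Y_0\mid Y_i)}{p_i}\le1+b+G^*_v(Y_i)\le(1+b)e^{\rho}.$$
In the definition of $m_v$, keep only the neighbor $v_{i-1}$ and its sentence $Y_{i-1}$. This gives
$$m_v(Y_0\mid Y_i)\ge(\gamma/\Delta)\,e^{-h}p_{i-1}.$$
Also $\log(1+b)\le\log(4n)+b/(4n)$. Together these yield
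$$-\log p_i\le R:=-\log p_{i-1}+h+\rho+\frac b{4n}+\log\frac{4n\Delta}\gamma .\tag{5}$$

The last summand of $R$ does not vanish with $\varepsilon$, but it needs to be paid only in proportion to the error $1-p_i$. Indeed, $-p\log p\le1-p$ gives
$$-\log p_i=-p_i\log p_i+(1-p_i)(-\log p_i)\le(1-p_i)(1+R).$$
All summands of $R$ are nonnegative, so
$$-\log p_i\le-\log p_{i-1}+h+\rho+\frac b{4n}+(1-p_i)\log\frac{4en\Delta}\gamma .\tag{6}$$

**Expectations.** We bound the last four summands of (6).

- We have $\mathbb Eh=H(X_{v_{i-1}}\mid X_{v_i})\le\ell_{v_i\to v_{i-1}}\le\varepsilon$.
- By the definition of the residual, $\mathbb E\rho\le\sigma$.
- For a neighbor $u\ne t$ of $v$, extend $Y_0,\dots,Y_i$ by a sentence drawn from the law of $X_u$ given $X_v=Y_i$, conditionally independently of the earlier ones. The result is a chain of length $i+1$. The mean of $b$ is a combination of the expected final losses of these chains, with nonnegative weights of total at most one. Hence $\mathbb Eb\le A_{n+1}$.
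- By Lemma 6, $\mathbb E[1-p_i]\le n\varepsilon$.

Sum (6) over the at most $n$ steps and take the supremum over chains. Using $n\varepsilon\le n^2\varepsilon$ and $4e^2<30$, we obtain
$$A_n\le n^2\varepsilon\log\frac{30n\Delta}\gamma+n\sigma+\frac14A_{n+1}.\tag{7}$$

**Solving the recursion.** Apply (7) for $n=d,d+1,\dots$. The remainder $4^{-j}A_{d+j}$ tends to zero by Lemma 6. For $d\ge2$,
$$d+j\le(1+j/2)\,d,\qquad \log\frac{30(d+j)\Delta}\gamma\le(1+j/2)\log\frac{30d\Delta}\gamma .$$
Therefore
$$A_d\le d^2\varepsilon\log\frac{30d\Delta}\gamma\sum_{j\ge0}\frac{(1+j/2)^3}{4^j}+d\sigma\sum_{j\ge0}\frac{1+j/2}{4^j}.$$
The two series equal $149/54<3$ and $14/9<2$. ∎

### A.3 Proof of the matching lower bound

We prove Theorem 2(b). Each edge will introduce an occasional error, after which the probability of the correct translation decays factorially with distance. All implicit constants below are absolute.

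**Data.** Let $\eta=1/2000$ and $0<p\le1/d$. With probability $1-dp$, every language emits a blank. Each *topic* $j\in\{1,\dots,d\}$ has probability $p$. In topic $j$, draw a uniform bit $U$ and flip it with probability $\eta$ to get $U'$. Languages $v<j$ emit $(j,U)$, and languages $v\ge j$ emit $(j,U')$.

Call $\{j-1,j\}$ the *noisy edge* of topic $j$. Let $n(v)$ be the distance from $v$ to the nearer end of this edge.

**Model.** Blanks are translated to blanks. Fix a topic $j$ and a target $t$. Language $v$ translates $(j,x)$ to $(j,1-x)$ with probability $\theta_v$, and to $(j,x)$ otherwise. Here $\theta_t=0$.

The part of $\Lambda$ that belongs to $(j,t)$ has the form $p\,E(\theta)$ and involves no other parameters. Choose $(\theta_v)_{v\ne t}$ to minimize the lower semicontinuous function $E$ on $[0,\eta]^d$.

Let $\phi(\theta)=\log\frac{1-\theta}\theta$. Across a noiseless edge,
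$$C(q_v,q_u)=-\log(1-\theta_u)+\theta_v\,\phi(\theta_u),\tag{8}$$
where the last product is zero if $\theta_v=0$. For the trial values $\theta_v=\eta2^{-n(v)}$, $v\neq t$, the terms (8) have sum $O(1)$, and each term on the noisy edge is at most $\log(1/\eta)$. So the minimizer has
$$E(\theta)=O(1).\tag{9}$$

**Stationarity.** If $\theta_v=0$, the output distribution has a single support point and its gap is zero.

Suppose $\theta_v>0$. Finiteness of $E$ forces $\theta_u>0$ at every neighbor $u\ne t$. For either input bit, the function (3) is, up to an additive constant,
$$F(\theta)=-m\log\theta-(1-m)\log(1-\theta)+g\theta .$$
Here $m$ is the average of $\theta_u$ over the neighbors of $v$, with $\theta_u$ replaced by $\theta_u+\eta(1-2\theta_u)$ across the noisy edge. Likewise $g=\frac1{\deg v}\sum_{u\sim v,\,u\ne t}\phi(\theta_u)$, with an extra factor $1-2\eta$ on the summand across the noisy edge. We have
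$$F'(\theta)=g+\frac{\theta-m}{\theta(1-\theta)} .$$

If $v$ has a neighbor other than $t$, then $g\ge\frac12(1-2\eta)\log1999>3$ and $m\le2\eta$. Otherwise $g=0$ and $m\le\eta$. In both cases $F'(\eta)\ge0$. Since $\theta_v>0$ minimizes $F$ on $[0,\eta]$, it follows that $F'(\theta_v)=0$, that is,
$$\theta_v\big(1+(1-\theta_v)g\big)=m.\tag{10}$$
Thus every gap vanishes and the model is stationary.

**Factorial decay.** We claim that
$$\theta_v\le\frac{\eta}{(n+1)!}\qquad\text{whenever }n(v)\ge n.\tag{11}$$
This holds for $n=0$. Let $n\ge1$, $n(v)\ge n$ and $\theta_v>0$. The edges at $v$ are noiseless, and by induction its neighbors have $\theta_u\le\eta/n!$. Since $e^{2n}/n!\le e^{e^2}<1999$, each neighbor $u\neq t$ has
$$\phi(\theta_u)\ge\log(1999\,n!)\ge2n .$$
Let $w\le1$ be the fraction of neighbors of $v$ that differ from $t$. Then $m\le w\eta/n!$ and $(1-\theta_v)g\ge wn$. By (10),
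$$\theta_v\le\frac{w}{1+wn}\cdot\frac\eta{n!}\le\frac\eta{(n+1)!},$$
which proves (11).

**Training loss.** Consider a noiseless edge $\{u,v\}$ with $u\ne t$, and let $n=\min\{n(u),n(v)\}$. If $\theta_v>0$, then (10) and (11) give
$$\theta_v\phi(\theta_u)\le2\theta_vg\le4m\le8\eta/n! .$$
So the term (8) is $O(1/n!)$. Terms on the noisy edge are $O(1)$ by (9).

A fixed edge is noisy in exactly one topic, and each value of $n$ arises in at most two other topics. Summing over topics shows that every loss term is at most $Mp$, for an absolute constant $M\ge1$. Set $p=\varepsilon/M$.

**Zero-shot loss.** Take $t=0$. In topic $j$, the bits of $X_0$ and $X_d$ differ with probability $\eta$, and $n(d)=d-j$. By (11),
$$\ell_{d\to0}\ge p\eta\sum_{j=1}^d\log\big((d-j+1)!\big)\ge c\,\varepsilon\,d^2\log d$$
for an absolute $c>0$. ∎

### A.4 Proof of optimality for given corpora

On a tree, any law on the path $0,\dots,d$ with the correct edge marginals extends to a member of $\mathcal P$: sample the other languages outward from the path, using the true conditionals.

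**Lemma 7.** *On a tree, $H_Q(X_0\mid X_i)\le V$ for all $Q\in\mathcal P$ and $1\le i\le d$.*

*Proof.* Keep the law of $X_0,\dots,X_i$ under $Q$. Generate $X_{i+1},\dots,X_d$ as a Markov chain from $X_i$ with the true conditionals, and extend the result to $Q'\in\mathcal P$. For every $q$, the data-processing inequality gives
$$W(q)\ge\ell_{Q'}(q)\ge H_{Q'}(X_0\mid X_d)\ge H_Q(X_0\mid X_i).\qquad∎$$

*Proof of Theorem 4.* Put $\tau=\beta-1$ and $g_i(x,z)=-\log r_i(z\mid x)$. The Gibbs variational formula states that $\tau\log\sum_ze^{f(z)/\tau}=\max_\nu\{\mathbb E_\nu f+\tau H(\nu)\}$, where $\nu$ ranges over distributions. It gives
$$D_\alpha(r_{i-1}\|r_i)=\max_\nu\Big\{\mathbb E_{z\sim\nu}\big[g_i(x_i,z)-\beta g_{i-1}(x_{i-1},z)\big]+\tau H(\nu)\Big\},\tag{12}$$
which also holds for $\alpha=\infty$.

(a) Fix $Q\in\mathcal P$. The value of $J_\alpha$ is the same under $Q$ as under $P$. In (12), take $\nu$ to be the point mass at $X_0$. The weighted sum telescopes and gives $J_\alpha\ge\mathbb E_Q\,g_d(X_d,X_0)=\ell_Q(q)$.

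(b) For $i\ge2$, let $\nu_i(z\mid x_{i-1},x_i)$ be a conditional distribution. Let $\mu_i$ be the law of $(X_{i-1},X_i,Z)$ obtained by drawing the pair from $P$ and then $Z$ from $\nu_i$. Let $\mu_1$ be the corresponding law with $Z=X_0$. By (12), $J_\alpha=\max_\nu\Phi(g,\nu)$, where
$$\Phi=\mathbb E_{\mu_d}g_d(X_d,Z)+\sum_{i=1}^{d-1}\beta^{d-i}\big(\mathbb E_{\mu_i}-\mathbb E_{\mu_{i+1}}\big)g_i(X_i,Z)+\tau\sum_{i=2}^d\beta^{d-i}H_{\mu_i}(Z\mid X_{i-1},X_i).$$

For $i<d$, adding a function of $x$ alone to $g_i(x,z)$ leaves $\Phi$ unchanged. The infimum over teachers is therefore the infimum over arbitrary real arrays $g_1,\dots,g_{d-1}$.

Sion's (1958) theorem allows us to exchange an infimum and a maximum for a continuous convex-concave function on a product of convex sets when the set of maximization is compact. Our $\Phi$ is continuous, affine in $g$ and concave in $\nu$, so
$$\inf_g\max_\nu\Phi=\max_\nu\inf_g\Phi .$$
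The inner infimum on the right is $-\infty$ unless $\mu_i$ and $\mu_{i+1}$ give $(X_i,Z)$ the same law for every $i<d$.

Suppose that they do. Draw $(X_0,X_1)$ from $P$, set $Z=X_0$, and successively draw $X_i$ from $\mu_i(\cdot\mid X_{i-1},Z)$. By induction, $(X_{i-1},X_i,Z)$ has law $\mu_i$. The resulting law extends to some $Q\in\mathcal P$. By Lemma 7,
$$\Phi=\ell_Q(q)+\tau\sum_{i=2}^d\beta^{d-i}H_Q(X_0\mid X_{i-1},X_i)\le W(q)+(\beta^{d-1}-1)V .$$
Together with (a), this proves the displayed inequalities.

Mixing any $q$ with a fraction $\lambda$ of the uniform distribution raises $W$ by at most $-\log(1-\lambda)$. So $V$ is also the infimum of $W$ over positive $q$. The joint infimum of $J_\alpha$ is therefore at most $\beta^{d-1}V$, and the last claim follows from (a). ∎

### A.5 The price of distillation and pivoting

**Upper bound.** Fix $Q\in\mathcal P$ and write $Z=X_0$. Almost surely,
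$$\pi_i(Z\mid X_i)\ge\prod_{j=1}^{i}P(X_{j-1}\mid X_j)>0.$$
Apply Jensen's inequality, and bound the term at $Z$ by the sum over all $z$ with $Q(z\mid X_i)>0$:
$$\mathbb E_Q\log\frac{Q(Z\mid X_i)\,\pi_{i-1}(Z\mid X_{i-1})}{\pi_i(Z\mid X_i)}\le\log\mathbb E\sum_zQ(z\mid X_i)\frac{\pi_{i-1}(z\mid X_{i-1})}{\pi_i(z\mid X_i)}=0 .$$
The equality follows by conditioning on $X_i$ and using the definition of $\pi_i$. Rearranging gives
$$\mathbb E_Q[-\log\pi_i(Z\mid X_i)]\le\mathbb E_Q[-\log\pi_{i-1}(Z\mid X_{i-1})]+H_Q(Z\mid X_i).$$
Summing over $i$ and applying Lemma 7 yields $\ell_Q(\pi_d)\le dV$.

**Lower bound.** Let $K\ge2$ and $N=d(K-1)+1$. Split $\{1,\dots,N\}$ uniformly at random into one element $Z$ and ordered blocks $S_1,\dots,S_d$ of size $K-1$. Set
$$X_0=Z,\qquad X_i=(S_1,\dots,S_i\cup\{Z\},\dots,S_d).$$
Given $X_i$, the element $Z$ is uniform on the $K$ members of block $i$. A pivoting step from language $i\ge2$ therefore moves a uniform member of block $i$ into block $i-1$. The last step outputs a uniform member of block 1.

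The output equals $Z$ exactly when $Z$ is chosen at all $d$ steps, which has probability $K^{-d}$. Hence $W(\pi_d)\ge\ell_P(\pi_d)=d\log K$. On the other hand, the uniform translator shows that $V\le\log N\le\log(dK)$. The ratio of these bounds tends to $d$ as $K\to\infty$. ∎
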